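# Where the Bias-Variance Ordering Ends: Sharp Limits for Data-Driven Optimization with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Lan et al. (2025) compare sample average approximation (SAA), estimate-then-optimize (ETO) and integrated estimation-optimization (IEO) under local misspecification. In their unconstrained setting, a perturbation that creates no bias leaves ETO with the smallest expected regret, followed by IEO and then SAA. We determine how far this ordering extends to problems with $m$ nearly binding linear constraints. ETO remains no worse than SAA for $m\le2$. With three constraints it can be arbitrarily worse, even when the model is exactly correct. For every $m\ge2$, the worst-case regret ratio has the sharp order $\kappa^{(m-2)/(2m-2)}$, where $\kappa$ is the condition number of the constraint normals. IEO is more fragile: its ratio has order $\sqrt\kappa$ already for $m=2$. Finally, one constraint changes the worst-case price of a misspecification of size $\varepsilon$ from $\max\{1,\varepsilon^2\}$ to order $(1+\varepsilon)e^{\varepsilon^2/2}$.

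## 1 Introduction

A decision maker who wants to minimize $\mathbb E_Q[c(w,z)]$ from $n$ samples can optimize the empirical cost (SAA) or work through a parametric model. The model can be fitted by maximum likelihood (ETO) or by the empirical cost of the decision it induces (IEO). A model removes noise, and a wrong model adds bias.

Lan et al. (2025) make this tradeoff precise by placing $Q$ at distance $n^{-1/2}$ from a distribution in the model. Expected limiting regret then splits into a variance term, ordered ETO $\le$ IEO $\le$ SAA, and a bias term with the opposite order. Directions in the span of the model's score create no bias, so ETO is best along them. Their decision set is open, and they list constraints as a future direction. Constraints are also one of the main reasons to use a model.

At a fixed, well-specified distribution, the ordering is known to extend to constrained problems (Elmachtoub et al., 2023). Local perturbations raise a different question, because they allow slacks and Lagrange multipliers of the same order as the sampling error. The data then do not reveal which constraints bind. Regret is no longer a convex function of the estimation error, and removing noise need not help.

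We answer this question with matching upper and lower bounds, collected in Table 1. The ordering of ETO and SAA survives two constraints at any angle. It can fail for three constraints that are arbitrarily close to orthogonal. The lower bounds use Gaussian data and strongly convex quadratic costs, and they hold at every sample size.

| Worst-case ratio of expected regrets | $m=0$ | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|---|
| ETO / SAA, no bias | $1$ | $1$ | $1$ | $\Theta\big(\kappa^{\frac{m-2}{2m-2}}\big)$ |
| IEO / SAA, no bias | $1$ | $\Theta(1)$ | $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa)$ |
| ETO / SAA, size $\varepsilon\ge1$, fixed $\kappa$ | $\varepsilon^2$ | $\Theta(\varepsilon e^{\varepsilon^2/2})$ | $\Theta(\varepsilon e^{\varepsilon^2/2})$ | $\Theta(\varepsilon e^{\varepsilon^2/2})$ |

*Table 1. The column $m=0$ follows from Lan et al. (2025), under their assumptions. The other columns are proved here. No constant depends on the number of decision variables or model parameters.*

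The main technical step is the upper bound in the first row. A direct comparison of two Gaussian densities loses one factor for each of the $m$ constrained dimensions. We show that convexity and homogeneity recover two of these dimensions, which explains both the threshold and the exponent.

### 1.1 Related Works

**Comparing Data-Driven Methods.** The closest works are Lan et al. (2025), which has local perturbations but no constraints, and Elmachtoub et al. (2023), which has constraints but a fixed distribution. We take the perturbation framework and the projection description of ETO from the former. Lam (2021) and Lam and Wang (2026) study when SAA can be improved at first order. The tolerance radius within which a slightly wrong model still wins is classical in unconstrained estimation (Hjort, 1991). Yang and Yuan (2026) express local minimax regret for linear objectives through the remainder of the value function, an analogue of our function $B$ below.

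**Estimation under Constraints.** Limits given by quadratic programs over cones are due to Shapiro (1989), Geyer (1994) and Andrews (1999). Duchi and Ruan (2021) develop a local minimax theory. Our Proposition 1 is a routine version of these limits. Al-Ghattas (2026) shows that shrinking a convex feasible set can increase least squares risk. Freyberger and Kappenberg (2026) study the choice of projection metric and also find a change between two and three binding inequalities, with a numerical counterexample for three. Those papers vary the set or the metric. Our comparison of ETO with SAA fixes both and varies the law of the noise.

## 2 Settings and Methodologies

### 2.1 Constrained Stochastic Optimization

We consider
$$\min_{w\in\Omega}\mathbb E_Q[c(w,z)],\qquad \Omega=\{w\in\mathbb R^{d_w}:Cw\ge0\},$$
where $C$ has $m$ linearly independent rows. The data $z_1,\dots,z_n$ are i.i.d. from $Q$. Given a model $\{P_\theta:\theta\in\Theta\}$ with $\Theta$ open, put $v(w,\theta)=\mathbb E_{P_\theta}c(w,z)$, and let $w_\theta$ minimize $v(\cdot,\theta)$ over $\Omega$.

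**Notations.** We write $|\cdot|$ for the Euclidean norm, $\preceq$ for the positive semidefinite order, and $a_\pm=\max\{\pm a,0\}$. The variable $g$ is standard normal, and $\bar\Phi(t)=\mathbb P(g>t)$. The symbol $\lesssim$ hides constants depending only on $m$ and, when it is present, $\varepsilon$.

### 2.2 The Three Methods

Let $\hat v(w)=n^{-1}\sum_ic(w,z_i)$. SAA minimizes $\hat v$ over $\Omega$. ETO returns $w_{\hat\theta}$, where $\hat\theta$ is the maximum likelihood estimator. IEO minimizes $\hat v$ over $\{w_\theta:\theta\in\Theta\}$. We assume that measurable minimizers exist.

### 2.3 Local Misspecification

Fix $\theta_0\in\Theta$, with density $p$, centered score $s$ and invertible Fisher information $\mathcal I$. Write $\mathbb E_0$ for expectation under $P_{\theta_0}$. Let $\mathcal Th=\mathbb E_0[hs^\top]\mathcal I^{-1}s$ be the projection of a function $h$ onto the span of the score.

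**Definition 1 (Balanced Regime).** Let $Q_t$ have densities $q_t$ with $q_0=p$ and
$$\int\big(\sqrt{q_t}-\sqrt p-\tfrac t2u\sqrt p\big)^2=o(t^2),$$
where $\mathbb E_0u=0$ and $\mathbb E_0u^2<\infty$. At sample size $n$, the data come from $Q=Q_{1/\sqrt n}$. The regret of $w$ is $R_n(w)=\mathbb E_Qc(w,z)-\min_{w'\in\Omega}\mathbb E_Qc(w',z)$.

**Definition 2 (Size of Misspecification).** The size of the direction $u$ is $\big(\mathbb E_0(u-\mathcal Tu)^2\big)^{1/2}$.

The directions of size zero are the impactless directions in Theorem 5 of Lan et al. (2025). They include the exactly specified case $Q_t=P_{\theta_0+th}$.

## 3 Main Results

We place the base solution at $w=0$, where all $m$ constraints hold with equality and have zero multipliers. Under $Q_{1/\sqrt n}$, their slacks and multipliers are then $O(n^{-1/2})$.

**Assumption 1 (Regularity).**

1. The cost $c(\cdot,z)$ is convex on $\mathbb R^{d_w}$, and differentiable at $0$ for $P_{\theta_0}$-almost every $z$. It is $\Lambda(z)$-Lipschitz on a fixed neighborhood of $0$, with $\mathbb E_{Q_t}\Lambda^2$ bounded for $t$ near $0$.
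2. The function $v$ is twice continuously differentiable near $(0,\theta_0)$. At that point, $\nabla_wv=0$, $V:=\nabla_{ww}v\succ0$ and $\nabla_{w\theta}v=\mathbb E_0[\nabla_wc(0,z)s^\top]$.
3. Under $P_{\theta_0}$, we have $\sqrt n(\hat\theta-\theta_0)=n^{-1/2}\sum_i\mathcal I^{-1}s(z_i)+o_P(1)$.

An *instance* consists of a cost, constraints, a model and a path $Q_t$ satisfying these conditions. Its *condition number* is that of $CV^{-1}C^\top$, the Gram matrix of the constraint normals in the geometry of the cost. The rows of $C$ may be rescaled to make this number small.

Put $\phi(z)=-\nabla_wc(0,z)$ and
$$\mu=\mathbb E_0[u\phi],\qquad\beta=\mathbb E_0[u(\mathcal T\phi-\phi)],\qquad S=\operatorname{var}_0(\phi),\qquad A=\operatorname{var}_0(\mathcal T\phi).$$
The ETO bias of Lan et al. is $V^{-1}\beta$. If $u$ has size at most $\varepsilon$, orthogonality and Cauchy–Schwarz give
$$0\preceq A\preceq S,\qquad\beta\beta^\top\preceq\varepsilon^2(S-A).\tag{1}$$

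Let $J(y)=\max_{x\in\Omega}\{y^\top x-\frac12x^\top Vx\}$, with maximizer $x(y)=\nabla J(y)$. Define
$$x^*=x(\mu),\qquad F(x)=\tfrac12x^\top Vx-\mu^\top x+J(\mu),\qquad\rho(\xi)=F(x(\mu+\xi)).$$

**Proposition 1 (Limiting Regret).** *Let $\xi\sim N(0,S)$ and $X\sim N(\beta,A)$. Then*
$$nR_n(\hat w^{\rm SAA})\Rightarrow\rho(\xi),\qquad nR_n(\hat w^{\rm ETO})\Rightarrow\rho(X).$$
*If $u$ has size zero, then $nR_n(\hat w^{\rm IEO})$ is tight. Each subsequential limit has the form $F(\hat x)$ for a random $\hat x\in\Omega$ satisfying $F(\hat x)\le\xi^\top(\hat x-x^*)$.*

Following Theorem 2 of Lan et al., we compare the means $\mathcal R^{\rm SAA}$ and $\mathcal R^{\rm ETO}$ of the limits. We let $\mathcal R^{\rm IEO}$ be the supremum of the means of the subsequential limits.

**Definition 3 (Worst-Case Ratio).** $\Gamma_m(\kappa,\varepsilon)$ is the smallest $\Gamma$ such that $\mathcal R^{\rm ETO}\le\Gamma\,\mathcal R^{\rm SAA}$ for all instances with $m$ constraints, condition number at most $\kappa$ and size at most $\varepsilon$.

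### 3.1 When the Ordering Survives

**Theorem 1 (Exact Range of the Ordering).** *Let $m\ge1$. Then $\Gamma_m(\kappa,\varepsilon)=1$ if and only if $\varepsilon=0$ and either $m\le2$ or $\kappa=1$.*

At a fixed distribution we have $\mu=0$, so $\rho=J$ is convex and Jensen's inequality gives the ordering for every $m$. The failure is therefore visible only under local perturbations. When $\mu\ne0$, the function $\rho$ need not be convex even for $m=1$. The positive result comes instead from the sign of a radial Gaussian kernel, which is always positive in the plane and can be negative in three dimensions.

### 3.2 Dependence on the Constraint Geometry

**Theorem 2 (Sharp Exponent).** *For $m\ge2$ and $\varepsilon\ge0$, there are positive constants $c_m$ and $C_{m,\varepsilon}$ such that, for all $\kappa\ge1$,*
$$c_m\,\kappa^{\frac{m-2}{2m-2}}\le\Gamma_m(\kappa,\varepsilon)\le C_{m,\varepsilon}\,\kappa^{\frac{m-2}{2m-2}}.$$
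*The lower bound is attained by exactly specified models in which IEO coincides with SAA.*

The exponents for $m=2,3,4,5$ are $0,\frac14,\frac13,\frac38$. Thus three constraints suffice for ETO to lose to both competitors by an unbounded factor, although its estimate of the objective is unbiased and has the smallest variance. Bounded misspecification does not change the exponent.

### 3.3 Dependence on the Size of Misspecification

**Theorem 3 (Quadratic versus Exponential Sensitivity).** *Without constraints, the worst-case ratio is $\max\{1,\varepsilon^2\}$. For $m\ge1$ and a universal constant $c>0$,*
$$\max\Big\{e^{\varepsilon^2/2},\frac c{\bar\Phi(\varepsilon)}\Big\}\le\Gamma_m(\kappa,\varepsilon)\le\frac{1+(2m+2)\sqrt{8\kappa}}{\bar\Phi(\varepsilon)}.$$

Here $1/\bar\Phi(\varepsilon)$ has order $(1+\varepsilon)e^{\varepsilon^2/2}$. The unconstrained formula expresses the classical tolerance radius: a model is safe up to size one. A single constraint reduces this radius to zero.

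### 3.4 The Position of IEO

**Theorem 4 (IEO Is Not in the Middle).** *Every instance with $m\ge1$ constraints, condition number at most $\kappa$ and size zero satisfies*
$$\mathcal R^{\rm IEO}\le C_m\sqrt\kappa\,\mathcal R^{\rm SAA}.$$
*For every $m\ge2$ and $\kappa\ge1$, some exactly specified instance of this kind has*
$$\mathcal R^{\rm IEO}\ge c\sqrt\kappa\,\max\{\mathcal R^{\rm SAA},\mathcal R^{\rm ETO}\}>0,$$
*where $c>0$ is universal.*

Since $\frac{m-2}{2m-2}<\frac12$, the worst case of IEO grows strictly faster in $\kappa$ than that of ETO.

## 4 Examples

The first example shows that (1) is the only restriction on the limit problem.

**Example 1 (Gaussian Realization).** Take any $V,C,\mu$, and any $\beta,A,S$ satisfying (1) with $0\prec A\prec S$. Let $z=(z',z'')$, $\theta_0=0$ and
$$c(w,z)=\tfrac12w^\top Vw-w^\top(z'+z''),$$
$$P_\theta=N(\theta,A)\otimes N(0,S-A),\qquad Q_t=N(t(\mu+\beta),A)\otimes N(-t\beta,S-A).$$
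Then $\phi=z'+z''$ and $\mathcal T\phi=z'$. The instance has the prescribed $\mu,\beta,A,S$, and its squared size is $\beta^\top(S-A)^{-1}\beta\le\varepsilon^2$. The scaled regrets have their limiting laws at every $n$. If $\beta=0$, then $Q_t=P_{t\mu}$ belongs to the model. Since $w_{Vw}=w$ for every $w\in\Omega$, IEO coincides with SAA.

The function $\rho$ is continuous and grows at most quadratically. Replacing $(A,S)$ by $(A+\delta I,S+2\delta I)$ and letting $\delta\downarrow0$, we may therefore use singular matrices in lower bounds for $\Gamma_m$ and assume $0\prec A\prec S$ in upper bounds.

**Example 2 (Close Substitutes).** Let $m\ge3$, $\Omega=\mathbb R^m_+$ and $V=I+k\mathbf 1\mathbf 1^\top$, so that $\kappa=1+mk$. Put
$$\sigma=k^{1/(2m-2)},\qquad M=\sigma^{2-m}=\sigma/\sqrt k,\qquad\mu=MVe_1-e_m.$$
Let $X=ge_m$ and $\xi=ge_m+\sigma\eta$, where $\eta$ is an independent standard Gaussian vector on the subspace $\{\eta_m=0,\ \sum_i\eta_i=0\}$.

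A total quantity of about $M$ is divided among $m$ substitutes. The first $m-1$ are almost equally good, and the last is bad. With constant probability, ETO overestimates the bad product and loses at least $M$. SAA sees extra noise among the good products, so one of them almost always looks better than the bad one. It uses the bad product with probability $O(\sigma^{2-m})$, and its expected regret is $O(M^2)$.

**Example 3 (One Constraint).** Let $\Omega=\mathbb R_+$, $V=S=1$ and $\mu=-\lambda<0$. Then $\rho(\xi)=\frac12(\xi^2-\lambda^2)\mathbf 1\{\xi>\lambda\}$. Regret arises only when the estimate crosses a threshold, and a bias multiplies the probability of crossing.

**Example 4 (A Model That Couples Decisions).** Let $k\ge4$, $\Omega=\mathbb R^2_+\times\mathbb R$ and $V=\operatorname{diag}(I_2+k\mathbf 1\mathbf 1^\top,1)$. Put $a_1=(1,1,0)$, $a_2=(1,-1,0)$ and
$$c(w,z)=\tfrac12w^\top Vw-w^\top\big(z_1a_1+z_2(a_2+k^{1/4}e_3)+\sqrt k\,z_3a_2\big).$$
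Take $P_\theta=N(\theta,\delta^2I_2)\otimes N(0,1)$, $\theta_0=0$ and $Q_t=P_{t(1+2k,0)}$, with $\delta$ small.

The noise $z_3$ encourages a switch between the first two products. For SAA, the constraints cap the cost of this switch. IEO can make the same switch only by also moving $w_3$, which is expensive.

## 5 Conclusions and Discussions

The variance advantage of ETO guarantees a regret advantage for up to two nearly binding constraints, and for orthogonal constraints. Beyond these cases we have found the sharp order of its possible loss.

The loss comes from the plug-in step. In the limit problem with $\beta=0$, average $x(\mu+X+\eta)$ over simulated noise $\eta\sim N(0,S-A)$. The result is feasible, and by convexity of $F$ its expected regret is at most that of SAA. This is the usual Rao–Blackwell argument.

Our ratios compare methods on the same instance, so a large ratio need not mean a large absolute regret. The dependence on $\kappa$ and on $\varepsilon$ is sharp when the other is fixed. We have not determined their joint dependence, the best dependence on $m$, or the ratio for IEO at positive size.

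## A Additional Technical Details

### A.1 Reduction to the Orthant

Split $\mathbb R^{d_w}$ into $\ker C$ and its $V$-orthogonal complement, and use $Cx$ as the coordinate on the latter. After rescaling $C$ by a scalar,
$$\Omega=\mathbb R^{d_w-m}\times\mathbb R^m_+,\qquad V=\operatorname{diag}(I,W),\qquad W=(CV^{-1}C^\top)^{-1},\qquad I\preceq W\preceq\kappa I.$$
Regret is additive across the two blocks, and (1) holds in each. Index the free block by $\mathrm f$. It contributes $\frac12|\xi_{\rm f}|^2$, and
$$\mathbb E|X_{\rm f}|^2=\operatorname{tr}A_{\rm f}+|\beta_{\rm f}|^2\le\max\{1,\varepsilon^2\}\,\mathbb E|\xi_{\rm f}|^2.\tag{2}$$
Unless stated otherwise, we now work in the constrained block, with $\Omega=\mathbb R^m_+$ and $V=W$.

We can always add an *idle* coordinate $w_j\ge0$ with cost $w_j^2/2$. Hence $\Gamma_m$ is nondecreasing in $m$. Taking $A=S$ shows $\Gamma_m\ge1$.

Define the convex, nonnegative function
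$$B(y)=\max_{x\in\Omega}\{y^\top(x-x^*)-F(x)\}=J(\mu+y)-J(\mu)-y^\top x^*,$$
and put
$$r=\mathbb E\rho(\xi),\qquad G=\mathbb EB(\xi).$$
Let $\mathcal Lh(y)=h'(y;y)-h(y)$, where $h'(y;\cdot)$ is the one-sided directional derivative. This operator annihilates linear functions and commutes with linear changes of variables. Since $\nabla B(y)=x(\mu+y)-x^*$, we have
$$\rho=\mathcal LB.$$

### A.2 Auxiliary Lemmas

**Lemma 1 (Radial Identities).** *Let $h$ be convex on $\mathbb R^m$, with at most quadratic growth and $h(0)=0$. For $\delta>0$,*
$$0\le\mathcal Lh(y)\le\frac{h((1+\delta)y)-(1+\delta)h(y)}\delta\le\mathcal Lh((1+\delta)y).\tag{3}$$
*For $\gamma\sim N(0,I_m)$,*
$$\mathbb E[|\gamma|^2h(\gamma)]=\mathbb E\mathcal Lh(\gamma)+(m+1)\mathbb Eh(\gamma).\tag{4}$$

*Proof.* The inequalities are tangent-line inequalities for $t\mapsto h(ty)$ at $t=1$ and $t=1+\delta$. Gaussian integration by parts gives $\mathbb E[\gamma^\top\nabla h(\gamma)]=\mathbb E[(|\gamma|^2-m)h(\gamma)]$, which is (4). ∎

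**Lemma 2 (Role of the Condition Number).** $G\le\sqrt{8\kappa}\,r$.

*Proof.* Put $\lambda=Wx^*-\mu\ge0$ and $\Delta=x(\mu+\xi)-x^*$. By complementarity, $\Delta_i\ge0$ whenever $\lambda_i>0$. Thus
$$\rho(\xi)=\tfrac12\Delta^\top W\Delta+\lambda^\top\Delta\ge\tfrac12\Delta^\top W\Delta\ge\tfrac12|\Delta|^2.$$
Optimality at $\mu+\xi$ gives $W\Delta\ge\xi-\lambda$ coordinatewise. Hence $|(\xi-\lambda)_+|^2\le|W\Delta|^2\le2\kappa\rho(\xi)$.

Next, $B(\xi)\le\sum_i(\xi_i-\lambda_i)\Delta_i$. If $\lambda_i>0$, the $i$th term is at most $(\xi_i-\lambda_i)_+|\Delta_i|$. If $\lambda_i=0$, it is at most $|\xi_i||\Delta_i|$, and $\mathbb E\xi_i^2=2\mathbb E(\xi_i)_+^2$. Cauchy–Schwarz gives $G\le\sqrt{4\kappa r}\sqrt{2r}$. ∎

In the next two lemmas, (1) holds with $\varepsilon>0$ and $0\prec A\prec S$. In their proofs we change variables so that $S=I$, and write $D=I-A$.

**Lemma 3 (Comparison for Any Convex Function).** *If $h\ge0$ is as in Lemma 1, then*
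$$\bar\Phi(\varepsilon)\,\mathbb E\mathcal Lh(X)\le\mathbb E\mathcal Lh(\xi)+(2m+2)\mathbb Eh(\xi).$$

*Proof.* Write $X=\beta+\zeta$ with $\zeta=A^{1/2}\gamma$. By (1), we can write $\xi=\zeta+g\beta/\varepsilon+\eta$ with independent centered Gaussian summands. The functions
$$\psi(t)=\mathbb Eh(t\beta+\zeta),\qquad\chi(t)=\mathbb E[|\gamma|^2h(t\beta+\zeta)]$$
are smooth, convex and nonnegative. Put $\omega(t)=t\psi'(t)-\psi(t)+\psi(0)$, which is nonnegative on $\mathbb R$ and nondecreasing on $[0,\infty)$. Integration by parts gives
$$\mathbb E\mathcal Lh(X)=\chi(1)+\psi'(1)-(m+1)\psi(1)\le\chi(1)+\omega(1).$$

By convexity, $\chi\ge\chi(1)$ on at least one of $[1,\infty)$ and $(-\infty,1]$. Therefore $\bar\Phi(\varepsilon)\chi(1)\le\mathbb E\chi(g/\varepsilon)$. Also, by Jensen's inequality and integration by parts,
$$\bar\Phi(\varepsilon)\omega(1)\le\mathbb E\omega(g/\varepsilon)\le\mathbb E[(g/\varepsilon)\psi'(g/\varepsilon)]\le\mathbb E[g^2\psi(g/\varepsilon)].$$
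Adding these bounds and applying Jensen's inequality in $\eta$ gives
$$\bar\Phi(\varepsilon)\,\mathbb E\mathcal Lh(X)\le\mathbb E[(|\gamma|^2+g^2)h(\xi)].$$
The vectors $(\gamma,g)$ and $\xi$ are standard and jointly Gaussian, so $\mathbb E[|\gamma|^2+g^2\mid\xi]\le|\xi|^2+m+1$. Now apply (4). ∎

**Lemma 4 (Recovering Two Dimensions).** *For $m\ge2$ and every $\tau\in(0,1]$,*
$$\mathbb E\rho(X)\lesssim\tau^{2-m}r+\tau G.$$

*Proof.* **Step 1: isolate an angular term.** We have $J=\frac12\mathsf N^2$, where $\mathsf N$ is the support function of $\{x\in\Omega:x^\top Wx\le1\}$. We use only that $\mathsf N$ is nonnegative and sublinear, which is unaffected by the change of variables. Put
$$\nu=\mathsf N(\mu),\qquad f(y)=\mathsf N(\mu+y)-\nu,\qquad q=\mathcal Lf\ge0.$$
Up to a linear function, $B$ equals $\frac12f^2+\nu f$. Consequently,
$$\rho=\mathcal L(\tfrac12f^2)+\nu q=\tfrac12f^2+(\nu+f)q.$$
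Since $\nu+f\ge f_+$ and $\mathcal L(\frac12f_+^2)=\frac12f_+^2+f_+q$, we obtain
$$\tfrac12f^2\le\rho,\qquad\mathcal L(\tfrac12f_+^2)\le\rho\le\mathcal L(\tfrac12f_+^2)+\tfrac12f_-^2+\nu q.$$
Identity (4) also holds for the locally Lipschitz function $\frac12f^2$, and gives $\mathbb E\mathcal L(\frac12f^2)(\xi)\ge-(m+1)r$. Thus
$$\mathbb Ef(\xi)^2\le2r,\qquad\nu\,\mathbb Eq(\xi)\le(m+2)r,\qquad\nu\,\mathbb Ef(\xi)\le G.\tag{5}$$

Choose $\ell\in\partial f(0)$. From $f(y)\ge\ell^\top y$ and (5), we get $|\ell|^2\le4r$ and $\mathbb Ef_-(X)^2\le\mathbb E(\ell^\top X)^2\lesssim r$. Lemma 3 applied to $\frac12f_+^2$ now yields
$$\mathbb E\rho(X)\lesssim r+\nu\,\mathbb Eq(X).\tag{6}$$
If $\nu=0$ we are done. Otherwise put $L=|\mu|>0$ and $e=\mu/L$. Euler's identity gives $\nu=\ell^\top\mu\le2L\sqrt r$.

**Step 2: add a small amount of noise.** Let $\tilde f(y)=f(y)-\ell^\top y\ge0$, so that $\mathcal L\tilde f=q$. Let $\eta_0\sim N(0,D/2)$ be independent of $X$. Let $\eta$, also independent of $X$, have the law of $\eta_0$ conditioned on $|\eta_0|^2\le m$. This event has probability at least $\frac12$, and $\mathbb E\eta=0$.

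Put $\delta=(1+|X|^2)^{-1}$. We use (3), Jensen's inequality, and $\tilde f(X+\tau\eta)\le\tilde f(X)+\tau\tilde f(X+\eta)$ to get
$$\begin{aligned}\mathbb E_\eta\,q\big((1+\delta)(X+\tau\eta)\big)&\ge\frac{\tilde f((1+\delta)X)-(1+\delta)\mathbb E_\eta\tilde f(X+\tau\eta)}\delta\\&\ge q(X)-\frac{2\tau}\delta\,\mathbb E_\eta\tilde f(X+\eta).\end{aligned}$$
For $t\in[0,1]$, the quantities $1+|X|^2$ and $1+|X+t\eta|^2$ are within a factor $K=2m+2$ of each other. Define
$$T(y)=\Big(1+\frac K{1+|y|^2}\Big)y,\qquad Z=X+\tau\eta_0.$$
By (3), $q$ is nondecreasing along rays from the origin. Removing the conditioning therefore gives
$$\mathbb Eq(X)\le2\,\mathbb Eq(T(Z))+4K\tau\,\mathbb E\big[(1+|X+\eta_0|^2)\tilde f(X+\eta_0)\big].$$
Here $X+\eta_0\sim N(\beta,I-D/2)$. Completing the square shows that its density is at most $2^{m/2}e^{\beta^\top D^{-1}\beta}\le2^{m/2}e^{\varepsilon^2}$ times that of $\xi$. By (4) and (5),
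$$\nu\,\mathbb Eq(X)\lesssim\nu\,\mathbb Eq(T(Z))+\tau(r+G).\tag{7}$$

**Step 3: slice into half-planes.** Homogeneity of $\mathsf N$ gives
$$q(y)=\nu+\mathsf N'(\mu+y;-\mu).$$
As a function of $\mu+y$, this is homogeneous of degree zero and nonincreasing in the direction $\mu$. It is bounded by $\bar q=\nu+\mathsf N(-\mu)$.

Write $y=ae+b\vartheta$, with $b>0$ and $\vartheta$ a unit vector orthogonal to $e$. Lebesgue measure becomes $b^{m-2}\,da\,db\,d\vartheta$. On each half-plane, $q(y)=q_\vartheta((L+a)/b)$ for a nonincreasing function $q_\vartheta$. Define
$$q^\flat(y)=q_\vartheta\big(\max\{(L+a)/b,\tfrac12\}\big)\le q(y).$$
If $(L+a)/b<\frac12$, then $|y|>2L/\sqrt5$. Hence
$$q(y)\le q^\flat(y)+\bar q\,\mathbf 1\{|y|>2L/\sqrt5\}.\tag{8}$$
We claim that
$$\mathbb Eq^\flat(T(Z))\lesssim\tau^{2-m}\,\mathbb Eq^\flat(\xi).\tag{9}$$

Fix $\vartheta$. Up to its boundary line, a nonempty superlevel set of $q^\flat$ in this half-plane is $\{(L+a)/b<\alpha\}$ for some $\alpha\in[\frac12,\infty]$. Equivalently, it is $\{b>0,\ \mathbf n^\top y>t\}$, where
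$$\mathbf n=\frac{\alpha\vartheta-e}{\sqrt{1+\alpha^2}},\qquad t=\frac L{\sqrt{1+\alpha^2}}.$$
For $\alpha=\infty$, read $\mathbf n=\vartheta$ and $t=0$. The map $T$ preserves each half-plane. Write $p_\xi$ and $p_Z$ for the densities of $\xi$ and $Z$. By integrating over levels and over $\vartheta$, (9) follows from
$$\iint_{b>0,\ \mathbf n^\top y>t}b^{m-2}p_\xi(y)\,da\,db\gtrsim(1+t)^{m-3}e^{-t^2/2},\tag{10}$$
$$\iint_{b>0,\ \mathbf n^\top T(y)\ge t}b^{m-2}p_Z(y)\,da\,db\lesssim\tau^{2-m}(1+t)^{m-3}e^{-t^2/2}.\tag{11}$$

For (10), use coordinates along and perpendicular to $\mathbf n$. Keep the half on which the perpendicular coordinate contributes nonnegatively to $b$. Since $\mathbf n^\top\vartheta\ge1/\sqrt5$, we have $b\ge\mathbf n^\top y/\sqrt5$ there. The integral is thus at least a constant times $\int_t^\infty x^{m-2}e^{-x^2/2}dx$, which proves (10).

For (11), the covariance $\Sigma=A+\tau^2D/2$ of $Z$ satisfies
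$$\tfrac{\tau^2}2I\preceq\Sigma\preceq I-D/2.$$
So $Z$ has an independent summand with law $N(0,\tau^2I/2)$. On the plane spanned by $e$ and $\vartheta$, the density $p_Z$ is therefore at most $(\pi\tau^2)^{-(m-2)/2}$ times the density of the orthogonal projection of $Z$ onto that plane. Moreover, $\mathbf n^\top T(y)\ge t$ implies $(\mathbf n^\top y)^2\ge t^2-2K-K^2$. The left side of (11) is thus at most
$$\tau^{2-m}\,\mathbb E\big[|Z|^{m-2};\ (\mathbf n^\top Z)^2\ge t^2-2K-K^2\big].$$
Write $\mathbf n^\top Z=\mathbf n^\top\beta+\varsigma g$ with $\varsigma^2=\mathbf n^\top\Sigma\mathbf n$. By (1), $(\mathbf n^\top\beta)^2\le2\varepsilon^2(1-\varsigma^2)$. Cauchy–Schwarz then gives $(\mathbf n^\top Z)^2\le2\varepsilon^2+g^2$. Since $|\beta|\le\varepsilon$ and $\Sigma\preceq I$, Gaussian regression gives $\mathbb E[|Z|^{m-2}\mid g]\lesssim(1+|g|)^{m-2}$. Finally,
$$\mathbb E\big[(1+|g|)^{m-2};\ g^2\ge t^2-2K-K^2-2\varepsilon^2\big]\lesssim(1+t)^{m-3}e^{-t^2/2}.$$
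This proves (11), and hence (9).

**Step 4: bound the remaining region.** Since $|T(Z)|\le|Z|+K$ and $\frac25>\frac13$, the Gaussian tail bound gives
$$\mathbb P(|T(Z)|>2L/\sqrt5)\lesssim e^{-L^2/3}.$$
On the event $g\le-L-1$, we have $f(ge)\ge\mathsf N(-e)-\nu$. Jensen's inequality for the convex function $f_+^2$ therefore yields
$$2r\ge\mathbb Ef_+(ge)^2\ge\bar\Phi(L+1)\,(\mathsf N(-e)-\nu)_+^2.$$
Together with $\nu\le2L\sqrt r$, this gives
$$\nu\bar q\lesssim(1+L)^3\,\bar\Phi(L+1)^{-1/2}\,r\lesssim e^{L^2/3}r,$$
because $\bar\Phi(L+1)^{-1/2}=e^{L^2/4+O(1+L)}$. By (5), (8) and (9), we conclude that $\nu\,\mathbb Eq(T(Z))\lesssim\tau^{2-m}r$. Substituting into (7) and (6) finishes the proof. ∎

## B Proofs

**Proof of Proposition 1.** We use two standard results.

- Under Definition 1, $Q_{1/\sqrt n}^{\otimes n}$ is contiguous to $P_{\theta_0}^{\otimes n}$. Under the former, $n^{-1/2}\sum_ih(z_i)\Rightarrow N(\mathbb E_0[uh],\operatorname{var}_0h)$ for every centered $h\in L^2(P_{\theta_0})$ (van der Vaart, 1998, Theorem 7.2 and Examples 6.5 and 6.7).
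- Convex random functions that converge pointwise in probability to a finite function converge uniformly on compact sets in probability (Pollard, 1991).

Put $t=n^{-1/2}$ and $h_n(z)=(c(tx,z)-c(0,z))/t$. Dominated convergence gives $h_n\to-x^\top\phi$ in $L^2(P_{\theta_0})$, and $\mathbb E_0\phi=0$. Computing the mean and variance of the remainder for $\hat v$, and using Taylor's theorem for $v$, we get
$$n[\hat v(tx)-\hat v(0)]=\tfrac12x^\top Vx-x^\top t\textstyle\sum_i\phi(z_i)+o_P(1),$$
$$n[v(tx,\hat\theta)-v(0,\hat\theta)]=\tfrac12x^\top Vx-x^\top t\textstyle\sum_i\mathcal T\phi(z_i)+o_P(1).$$
By the two cited results, these expansions hold locally uniformly under the perturbed law. The normalized sums converge in law to $\mu+\xi$ and $\mu+X$. The objectives are convex, $V\succ0$, and $\Omega$ is a cone. Hence the scaled minimizers converge in law to $x(\mu+\xi)$ and $x(\mu+X)$.

For the true objective,
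$$n\,\mathbb E_{Q_t}[c(tx,z)-c(0,z)]=\tfrac12x^\top Vx+o(1)+\int h_n(\sqrt{q_t}+\sqrt p)\,\frac{\sqrt{q_t}-\sqrt p}t.$$
The last factor converges in $L^2$ to $\frac12u\sqrt p$. The function $h_n(\sqrt{q_t}+\sqrt p)$ is bounded in $L^2$, and every subsequence has a further subsequence converging almost everywhere to $-2x^\top\phi\sqrt p$. It therefore converges weakly, and the integral tends to $-\mu^\top x$. By convexity, $nR_n(tx)\to F(x)$ locally uniformly. This proves the claims for SAA and ETO.

If $u=h^\top s$ for a vector $h$, the same Taylor expansion gives $\sqrt n\,w_{\theta_0+th}\to x^*$. The empirical cost of IEO is no larger than that of $w_{\theta_0+th}$. Convexity and the first expansion then make $\sqrt n\,\hat w^{\rm IEO}$ tight. Along a jointly convergent subsequence, the cost inequality becomes $F(\hat x)\le\xi^\top(\hat x-x^*)$. ∎

**Proof of Theorem 3.** Without constraints, (2) is the upper bound. It is attained by $A=S$, and by $(A,S,\beta)=(0,1,\varepsilon)$.

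With constraints, apply Lemma 3 to $B$ and then apply Lemma 2. The free block is covered because $\max\{1,\varepsilon^2\}\le1/\bar\Phi(\varepsilon)$. The case $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$.

For the lower bounds, use Example 3. There $r=\int_\lambda^\infty x\bar\Phi(x)\,dx\le\bar\Phi(\lambda)$. If $\varepsilon\ge2$, choose $A=0$, $\beta=\varepsilon$ and $\lambda^2=\varepsilon^2-2$. Then $\rho(X)=1$, while $\bar\Phi(\lambda)$ is at most a universal multiple of $\bar\Phi(\varepsilon)$. For $\varepsilon<2$, the bound $c/\bar\Phi(\varepsilon)$ follows from $\Gamma_m\ge1$.

Next, for $\lambda>\varepsilon>0$, put $\delta=\varepsilon/\lambda$, $A=1-\delta^2$ and $\beta=\varepsilon\delta$. The density of $X$ divided by that of $\xi$ is
$$(1-\delta^2)^{-1/2}\exp\Big(\frac{\varepsilon^2}2-\frac{\delta^2(y-\lambda)^2}{2(1-\delta^2)}\Big).$$
Under the probability density proportional to $\rho(y)e^{-y^2/2}$, the difference $y-\lambda$ tends to zero in probability as $\lambda\to\infty$. The regret ratio therefore tends to $e^{\varepsilon^2/2}$. ∎

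**Proof of Theorem 1.** Theorem 3 gives $\Gamma_m>1$ when $\varepsilon>0$. So let $\varepsilon=0$, and write $r(\Sigma)=\mathbb E\rho(\zeta)$ for $\zeta\sim N(0,\Sigma)$.

The function $J$ is continuously differentiable and piecewise quadratic. Its almost-everywhere Hessian $H$ is bounded, positive semidefinite and homogeneous of degree zero. With $\Psi(y)=\mathbb EJ(y+\zeta)$, we have
$$r(\Sigma)=\Psi(\mu)-\mu^\top\nabla\Psi(\mu)+J(\mu).$$
For $\Sigma\succ0$ and $D\succeq0$, the heat equation and differentiation of the Gaussian density give
$$\frac d{dt}r(\Sigma+tD)\Big|_{t=0}=\frac12\,\mathbb E\big[\operatorname{tr}(DH(\mu+\zeta))\,(1-\mu^\top\Sigma^{-1}\zeta)\big].\tag{12}$$

Apply a linear map that makes $\zeta$ standard, and let $\bar\mu$ be the image of $\mu$. Use polar coordinates $x\vartheta$ for the image of $\mu+\zeta$. The trace in (12) is nonnegative and depends only on $\vartheta$. Put
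$$a=\bar\mu^\top\vartheta,\qquad M_j=\int_0^\infty x^je^{-(x-a)^2/2}dx.$$
Integration by parts gives $M_1-aM_0=e^{-a^2/2}$, and $M_{j+1}-aM_j=jM_{j-1}$ for $j\ge1$. The last factor of (12) equals $1+|\bar\mu|^2-a^2-a(x-a)$. For $m\ge2$, its radial integral is therefore a positive multiple of
$$k_m(\vartheta)=(1+|\bar\mu|^2-a^2)M_{m-1}-(m-1)aM_{m-2}.$$

*Sufficiency.* For $m=2$, we have $k_2\ge M_1-aM_0>0$. Integrating (12) along the segment from $A$ to $S$ gives $r(A)\le r(S)$. An idle coordinate gives the case $m=1$. If $\kappa=1$, then $W=I$ and regret is a sum of one-dimensional terms. The free block is covered by (2).

*Necessity.* It suffices to treat $m=3$ and $\kappa>1$. Let $W$ have unit diagonal, $W_{12}=W_{13}=\delta>0$ and $W_{23}=0$. For small $\delta$, its condition number is at most $\kappa$. Checking optimality of the candidate $(0,(y_2)_+,(y_3)_+)$ shows that
$$x_1(y)>0\iff y_1-\tfrac\delta2(y_2+y_3)>\tfrac\delta2(|y_2|+|y_3|).$$
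Almost everywhere on this cone, $H_{11}$ is a diagonal entry of the inverse of a principal submatrix of $W$, so it is positive. Almost everywhere off the cone it is zero.

Take $\mu=e_1$ and $D=e_1e_1^\top$. Choose $\Sigma$ so that the map
$$y\mapsto\big(y_1-\tfrac\delta2(y_2+y_3),\ y_2/\sigma,\ y_3/\sigma\big)$$
makes $\zeta$ standard. Then $\bar\mu=e_1$, and the image of the cone shrinks to the ray through $e_1$ as $\sigma\to\infty$. At that ray,
$$k_3(e_1)=M_2-2M_1=M_0-M_1=-e^{-1/2}<0.$$
By continuity, (12) is negative for large $\sigma$. Taking $A=\Sigma$ and $S=\Sigma+tD$ with small $t>0$ gives $r(A)>r(S)$. ∎

**Proof of Theorem 2.** *Upper bound.* Since $\Gamma_m$ is nondecreasing in $\varepsilon$, we may assume $\varepsilon>0$. Lemmas 2 and 4 give
$$\mathbb E\rho(X)\lesssim(\tau^{2-m}+\tau\sqrt\kappa)\,r.$$
Choose $\tau=\kappa^{-1/(2m-2)}$, and use (2) for the free block.

*Lower bound.* Since $\Gamma_m\ge1$, it suffices to treat $m\ge3$ and large $\kappa$. Use Example 2 with $k=(\kappa-1)/m$ large enough that $M\le\frac12$. Here $x^*=Me_1$. For a noise value $y$, put $x=x(\mu+y)$ and $\varpi=k(\mathbf 1^\top x-M)$. The optimality conditions and the regret are
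$$x_i=\big(M\mathbf 1\{i=1\}-\mathbf 1\{i=m\}+y_i-\varpi\big)_+,\qquad\rho(y)=\tfrac12|x-Me_1|^2+\frac{\varpi^2}{2k}+x_m.$$

For ETO, take $y=ge_m$ with $g\ge2$, and suppose $x_m<M$. Then $\varpi>1-M\ge M$, so all other coordinates of $x$ vanish. This forces $\varpi<0$, a contradiction. Hence $x_m\ge M$, and
$$\mathcal R^{\rm ETO}\ge\bar\Phi(2)M.$$

For SAA, take $y=\xi$. If $\varpi>0$, some coordinate of $x$ is positive, so $\varpi\le M+|\xi|$. If $\varpi<0$, choose $i<m$ with $\eta_i\ge0$. Then $-\varpi\le x_i\le\mathbf 1^\top x<M$. Thus $\mathbb E\varpi^2\lesssim\sigma^2$. Since
$$|x-Me_1|^2\le(M+\varpi/k)^2+M^2,$$
the first two terms of $\rho(\xi)$ have expectation $\lesssim M^2+\sigma^2/k=2M^2$.

If $x_m>0$, then $\varpi<|g|$. As $1/k\le M$, every coordinate of $x$ is then at most $M(1+|g|)$. For $i<m$, it follows that
$$\sigma\eta_i\le x_i+\varpi\le1+2|g|.$$
Because the $\eta_i$ sum to zero, $|\eta|\le2m(1+2|g|)/\sigma$. The vector $\eta$ is standard Gaussian in $m-2$ dimensions, so given $g$ this event has probability $\lesssim((1+|g|)/\sigma)^{m-2}$. Therefore $\mathbb Ex_m\lesssim M\sigma^{2-m}=M^2$.

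We conclude that
$$\mathcal R^{\rm ETO}/\mathcal R^{\rm SAA}\gtrsim1/M=k^{(m-2)/(2m-2)}.$$
After an arbitrarily small perturbation of $A$ and $S$, Example 1 realizes this ratio with an exactly specified model in which IEO equals SAA. ∎

**Proof of Theorem 4.** Here we keep both blocks, so that $B(\xi)=\frac12|\xi_{\rm f}|^2+B_{\rm c}(\xi_{\rm c})$. The quantities $r$ and $G$ refer to the constrained block, indexed by $\mathrm c$.

*Upper bound.* By adding an idle coordinate, assume $m\ge2$. For every $\delta>0$, Proposition 1 gives
$$\delta F(\hat x)\le(1+\delta)\xi^\top(\hat x-x^*)-F(\hat x)\le B((1+\delta)\xi).$$
Write $\xi_{\rm c}=S_{\rm c}^{1/2}\gamma$, with $\gamma\sim N(0,I_m)$ jointly Gaussian with $\xi$. Put
$$\gamma^+=\sqrt{1+|\gamma|^{-2}}\,\gamma,\qquad\delta=\min\big\{1,\sqrt{1+|\gamma|^{-2}}-1\big\}.$$
Then $|\gamma^+|^2=|\gamma|^2+1$ and $1/\delta\le2|\gamma^+|^2$. Since $B_{\rm c}$ is nondecreasing along rays,
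$$F(\hat x)\le4|\gamma^+|^2|\xi_{\rm f}|^2+2|\gamma^+|^2B_{\rm c}(S_{\rm c}^{1/2}\gamma^+).$$
The first term has mean at most $4(m+3)\mathbb E|\xi_{\rm f}|^2$. For $m\ge2$, the $\chi^2_m$ density shows that the density of $\gamma^+$ is at most $\sqrt e$ times that of $\gamma$. By (4), the second term has mean at most $2\sqrt e\,(r+(m+1)G)$. Lemma 2 completes the bound.

*Lower bound.* For $\kappa<9$, use Example 1 with $\beta=0$ and orthogonal constraints. There IEO equals SAA, and ETO is no worse by Theorem 1. For $\kappa\ge9$, use Example 4 with $1+2k=\kappa$, adding idle coordinates if $m>2$.

Here $x^*=a_1$ and $F(x)=\frac12(x-a_1)^\top V(x-a_1)$. The model's decisions satisfy
$$w_{1,2}=\big(\theta_1\pm\theta_2-k(w_1+w_2)\big)_+,\qquad w_3=k^{1/4}\theta_2.$$
They form a finite union $\mathcal M$ of closed polyhedral cones. This set contains $a_1$ and $(2,0,k^{1/4})$, and every point in it satisfies
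$$|w_3|\ge\tfrac12k^{1/4}|w_1-w_2|.$$

At every $n$, the scaled IEO decision $\hat x$ maximizes $\xi^\top(x-a_1)-F(x)$ over $\mathcal M$. Comparison with $a_1$ gives $|\hat x-a_1|\le2|\xi|$. Couple the noises so that $\xi\to\sqrt k\,ga_2$ as $\delta\downarrow0$. On the event $g\ge1$, the objective at $(2,0,k^{1/4})$ tends to
$$2\sqrt k\,g-1-\tfrac12\sqrt k\ge\sqrt k\,g.$$
Since $F\ge0$, it follows that $\liminf(\hat x_1-\hat x_2)\ge1$ on this event, and hence $\liminf F(\hat x)\ge\sqrt k/8$. By Fatou's lemma,
$$\liminf_{\delta\downarrow0}\mathcal R^{\rm IEO}\ge\bar\Phi(1)\sqrt k/8.$$

As $\delta\downarrow0$, we have $\mathcal R^{\rm ETO}\to0$. The limiting SAA decision has $x_3=0$ and
$$x_{1,2}=(1\pm\sqrt k\,g-\varpi)_+,\qquad\varpi=k(x_1+x_2-2).$$
These equations force $0\le\varpi\le1+\sqrt k|g|$. Its regret is at most $\frac12(2+\varpi/k)^2+1+\varpi^2/(2k)$, whose mean is bounded by a universal constant. The regret is positive whenever $g\ne0$. A sufficiently small $\delta>0$ gives the claim. ∎
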